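# Reduced-Rank Regression with Random Design: The Exact Minimax Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank constraint is the simplest model of a bottleneck shared by several prediction tasks. The best test error attainable under it has been known only up to constant factors, and only for well-conditioned samples. We determine it exactly. With $n$ samples, $p$ Gaussian features, $d$ outputs, noise variance $\sigma^2$ and a coefficient matrix of rank at most $r$, the minimax excess test error is
$$\sigma^2\left[\frac{rp}{n-p-1}+\frac{r(d-r)}{n-r-1}\right]$$
whenever $r\le p\le n-2$ and $r\le c\min(n,d)$, for an absolute constant $c>0$. The identity is non-asymptotic and allows a rank proportional to the dimensions. It is attained by a smoothed spectral truncation that does not use the feature covariance, whereas rank-constrained least squares can lose an unbounded factor. We also prove an exact formula for non-Gaussian features.

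## 1 Introduction

Linear regression with random design is one of the few learning problems whose minimax test error is known exactly. For one output and Gaussian features it equals $\sigma^2p/(n-p-1)$ (Stein, 1960), and Mourtada (2022) gave the value for every feature distribution. When several outputs share a low-dimensional representation, the coefficient matrix has low rank. The parameter set is then curved and singular, and the known guarantees have the form $C\sigma^2r(p+d)/n$. They leave open what a rank constraint is worth at test time, particularly when $n$ is comparable to $p$.

George and Macris (2026) study a related question for one estimator, a rank-constrained random-feature score model. They write it as a truncation of the whitened matrix $V^TU^{-1}V$, where $U$ and $V$ are empirical moments. Its training error depends only on the eigenvalues of this matrix, while its test error weighs each retained mode by population moments. A mode can therefore help on the sample and hurt on the population.

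We use this separation to solve the minimax problem. In whitened coordinates, the population weights fall into two blocks. They are close to $1/n$ on the $r$ directions that carry signal, and they can be far larger on the remaining directions. We replace the truncation by a Gibbs average over projections and control its error on each block through the training error.

### 1.1 Main Findings

- For Gaussian features and $r\le c\min(n,d)$, the formula in the abstract is the exact minimax test error. Knowing the feature covariance does not lower it.
- For every rank, the formula is a lower bound and is correct up to an absolute factor. That factor tends to one when $r/n\to0$ and $p+d\to\infty$.
- For sub-Gaussian features with a small-ball property, an analogous exact formula holds, again up to proportional rank.
- Rank-constrained least squares is not minimax up to any constant factor.

## 2 Related Works

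**Reduced-rank regression.** The truncated estimator goes back to Anderson (1951), and its limit law in fixed dimension is given by Anderson (1999). Rates of order $r(p+d)/n$ appear in Bunea et al. (2011), Koltchinskii et al. (2011) and Negahban and Wainwright (2011), and for shared representations in Du et al. (2021). Recent upper bounds include Muta and Imaizumi (2026). These results do not identify the finite-sample minimax test error. Breiman and Friedman (1997) proposed shrinking modes, instead of truncating them, to improve prediction.

**Sharp constants in matrix denoising.** The in-sample problem is equivalent to denoising a low-rank matrix. Donoho and Gavish (2014) prove a lower bound asymptotic to $r(p+d-r)$ and show that soft thresholding is within a factor of three. Gavish and Donoho (2017) find the optimal shrinker at fixed rank, and Romanov and Gavish (2018) conjecture that the lower bound is tight at proportional rank. An in-sample bound is one ingredient of our proof. It does not determine the test error, whose weights are random and unequal.

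**Borrowed techniques.** Exponential weighting of projections, and its risk identity at temperature four, are due to Leung and Barron (2006); see Dalalyan (2020) for low-rank priors. Matrix-valued risk identities are developed by Matsuda and Strawderman (2022). Bounding trailing eigenvalues by a smaller Gaussian block follows Schott (1984). Our bound on the Gibbs energy parallels one of Kalai and Vempala (2006) for convex bodies. Yun and Dudeja (2025) analyze the same Gibbs measure at fixed rank through a Gaussian approximation.

## 3 Preliminaries

### 3.1 Regression Model

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^d$, where $y=Ax+\sigma\xi$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $x$. The second moment $\Sigma=\mathbb E xx^T$ is invertible. The noise level is known, so we rescale to $\sigma=1$. Fix $1\le r\le\min(p,d)$ and write $p'=p-r$ and $d'=d-r$. The minimax excess test error is
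$$\mathcal R_r=\inf_{\widehat A}\ \sup_{\operatorname{rank}(A)\le r}\mathbb E\|(\widehat A-A)\Sigma^{1/2}\|_F^2 .$$
The infimum includes estimators that know the law of $x$.

Let $W=\sum_i\Sigma^{-1/2}x_ix_i^T\Sigma^{-1/2}$. Our benchmark is
$$\mathcal B_r=r\,\mathbb E\operatorname{tr}W^{-1}+d'\sup_{E}\ \mathbb E\operatorname{tr}(E^TWE)^{-1},\tag{1}$$
where $E$ ranges over $p\times r$ matrices with orthonormal columns. The trace of the inverse of a singular matrix is $+\infty$. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

### 3.2 Est# Reduced-Rank Regression with Random Design: The Exact Minimax Test Error

## Abstract

A rank constraint is the simplest model of a bottleneck shared by several prediction tasks. The best test error attainable under it has been known only up to constant factors, and only for well-conditioned samples. We determine it exactly. With $n$ samples, $p$ Gaussian features, $d$ outputs, noise variance $\sigma^2$ and a coefficient matrix of rank at most $r$, the minimax excess test error is
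$$\sigma^2\left[\frac{rp}{n-p-1}+\frac{r(d-r)}{n-r-1}\right]$$
whenever $r\le p\le n-2$ and $r\le c\min(n,d)$, for an absolute constant $c>0$. The identity is non-asymptotic and allows a rank proportional to the dimensions. It is attained by a smoothed spectral truncation that does not use the feature covariance, whereas rank-constrained least squares can lose an unbounded factor. We also prove an exact formula for non-Gaussian features.

## 1 Introduction

Linear regression with random design is one of the few learning problems whose minimax test error is known exactly. For one output and Gaussian features it equals $\sigma^2p/(n-p-1)$ (Stein, 1960), and Mourtada (2022) gave the value for every feature distribution. When several outputs share a low-dimensional representation, the coefficient matrix has low rank. The parameter set is then curved and singular, and the known guarantees have the form $C\sigma^2r(p+d)/n$. They leave open what a rank constraint is worth at test time, particularly when $n$ is comparable to $p$.

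George and Macris (2026) study a related question for one estimator, a rank-constrained random-feature score model. They write it as a truncation of the whitened matrix $V^TU^{-1}V$, where $U$ and $V$ are empirical moments. Its training error depends only on the eigenvalues of this matrix, while its test error weighs each retained mode by population moments. A mode can therefore help on the sample and hurt on the population.

We use this separation to solve the minimax problem. In whitened coordinates, the population weights fall into two blocks. They are close to $1/n$ on the $r$ directions that carry signal, and they can be far larger on the remaining directions. We replace the truncation by a Gibbs average over projections and control its error on each block through the training error.

### 1.1 Main Findings

- For Gaussian features and $r\le c\min(n,d)$, the formula in the abstract is the exact minimax test error. Knowing the feature covariance does not lower it.
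- For every rank, the formula is a lower bound and is correct up to an absolute factor. That factor tends to one when $r/n\to0$ and $p+d\to\infty$.
- For sub-Gaussian features with a small-ball property, an analogous exact formula holds, again up to proportional rank.
- Rank-constrained least squares is not minimax up to any constant factor.

## 2 Related Works

**Reduced-rank regression.** The truncated estimator goes back to Anderson (1951), and its limit law in fixed dimension is given by Anderson (1999). Rates of order $r(p+d)/n$ appear in Bunea et al. (2011), Koltchinskii et al. (2011) and Negahban and Wainwright (2011), and for shared representations in Du et al. (2021). Recent upper bounds include Muta and Imaizumi (2026). These results do not identify the finite-sample minimax test error. Breiman and Friedman (1997) proposed shrinking modes, instead of truncating them, to improve prediction.

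**Sharp constants in matrix denoising.** The in-sample problem is equivalent to denoising a low-rank matrix. Donoho and Gavish (2014) prove a lower bound asymptotic to $r(p+d-r)$ and show that soft thresholding is within a factor of three. Gavish and Donoho (2017) find the optimal shrinker at fixed rank, and Romanov and Gavish (2018) conjecture that the lower bound is tight at proportional rank. An in-sample bound is one ingredient of our proof. It does not determine the test error, whose weights are random and unequal.

**Borrowed techniques.** Exponential weighting of projections, and its risk identity at temperature four, are due to Leung and Barron (2006); see Dalalyan (2020) for low-rank priors. Matrix-valued risk identities are developed by Matsuda and Strawderman (2022). Bounding trailing eigenvalues by a smaller Gaussian block follows Schott (1984). Our bound on the Gibbs energy parallels one of Kalai and Vempala (2006) for convex bodies. Yun and Dudeja (2025) analyze the same Gibbs measure at fixed rank through a Gaussian approximation.

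## 3 Preliminaries

### 3.1 Regression Model

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^d$, where $y=Ax+\sigma\xi$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $x$. The second moment $\Sigma=\mathbb E xx^T$ is invertible. The noise level is known, so we rescale to $\sigma=1$. Fix $1\le r\le\min(p,d)$ and write $p'=p-r$ and $d'=d-r$. The minimax excess test error is
$$\mathcal R_r=\inf_{\widehat A}\ \sup_{\operatorname{rank}(A)\le r}\mathbb E\|(\widehat A-A)\Sigma^{1/2}\|_F^2 .$$
The infimum includes estimators that know the law of $x$.

Let $W=\sum_i\Sigma^{-1/2}x_ix_i^T\Sigma^{-1/2}$. Our benchmark is
$$\mathcal B_r=r\,\mathbb E\operatorname{tr}W^{-1}+d'\sup_{E}\ \mathbb E\operatorname{tr}(E^TWE)^{-1},\tag{1}$$
where $E$ ranges over $p\times r$ matrices with orthonormal columns. The trace of the inverse of a singular matrix is $+\infty$. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

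### 3.2 Estimator: Smoothed Spectral Truncation

Set
$$U=\frac1n\sum_ix_ix_i^T,\qquad V=\frac1n\sum_ix_iy_i^T,\qquad M=nV^TU^{-1}V .$$
Least squares gives $\widehat A_{\rm LS}=V^TU^{-1}$. By the Eckart–Young theorem, rank-constrained least squares is $\widehat P\widehat A_{\rm LS}$, where $\widehat P$ maximizes $\operatorname{tr}(PM)$ over rank-$r$ orthogonal projections in $\mathbb R^d$.

We average over these projections instead. With $dP$ denoting their uniform law, define
$$\langle f\rangle=\frac{\int f(P)e^{\beta\operatorname{tr}(PM)}\,dP}{\int e^{\beta\operatorname{tr}(PM)}\,dP},\qquad F=\langle P\rangle,\qquad \widehat A_\beta=F\widehat A_{\rm LS}.\tag{2}$$
Invariance under sign changes shows that $F$ is diagonal in any orthonormal eigenbasis of $M$. Thus each mode receives a weight in $[0,1]$, and the weights sum to $r$.

We put $\beta_*=1/3$ if $p'\le\eta_0d$ and $\beta_*=1/4$ otherwise. The absolute constant $\eta_0\in(0,1]$ is chosen in Appendix A.2.

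## 4 Theoretical Study

After whitening, the data become $Y=\Theta+Z\in\mathbb R^{p\times d}$, where $Z$ has independent standard Gaussian entries and $M=Y^TY$. Only the first $r$ rows of $\Theta$, denoted by $\Theta_1$, can be nonzero. The estimator becomes $YF$. Given the design, its test error is $\operatorname{tr}(KN)$, where $K$ contains the population weights and
$$N=\mathbb E\,(YF-\Theta)(YF-\Theta)^T .$$

Our first theorem describes $N$. Let $L=p'+4d$ and define
$$\tau(\Theta_1)=L\operatorname{tr}(\Theta_1\Theta_1^T+LI)^{-1},$$
a soft count of the signal directions that are not far above the noise.

**Theorem 1 (Error matrix).** *Let $\beta\in\{1/4,1/3\}$ and $\tau=\tau(\Theta_1)$. Then*
$$N=\begin{pmatrix}dI_r+\Delta&0\\0&(r-\rho/p')I_{p'}\end{pmatrix},\qquad 0\le\rho\le p'\min(r,C\tau),$$
*with $\rho=0$ and no second block if $p'=0$. There is a matrix $0\preceq\Lambda\preceq2d'I$ with $\Delta\succeq-\Lambda$ and $\operatorname{tr}\Lambda\le Cd\tau$. Moreover:*

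*(a) If $\beta=1/4$, then $\Delta\preceq C(p+d)I$ and $\operatorname{tr}\Delta\le\rho+Cr\sqrt{d\log d}$.*

*(b) If $\beta=\beta_*$ and $r\le cd$, then $\operatorname{tr}\Delta\le\rho-cd\tau$.*

*Proof sketch.* Gaussian integration by parts expresses $N$ through the Gibbs average. The mean training error under this average is the tail of the spectrum of $M$ plus a thermal term. The tail has mean at most $p'd'$, and the thermal term is at most $rd'/(2\beta)$ up to a small correction. Weak signal directions give a further gain of order $d\tau$. Appendices A.1 and A.2 contain the proof. ∎

Any excess error on the signal rows is therefore covered by the saving $\rho$ on the noise rows, with margin $cd\tau$. The negative part of $\Delta$ has the same order as this margin. This allows the inequality to survive random reweighting.

**Theorem 2 (Gaussian features).** *Let $x\sim\mathcal N(0,\Sigma)$. If $n\le p+1$, then $\mathcal R_r=\infty$. If $n\ge p+2$, then*
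$$\mathcal B_r=\frac{rp}{n-p-1}+\frac{r(d-r)}{n-r-1},\qquad \mathcal B_r\le\mathcal R_r\le C\mathcal B_r .$$
*If in addition $r\le c\min(n,d)$, then $\mathcal R_r=\mathcal B_r$ and $\widehat A_{\beta_*}$ is minimax.*

For other feature laws we use the following condition, which does not require independent coordinates.

**Assumption 1 (Features).** There are $a>0$ and $\gamma\in(0,1]$ such that, for every unit vector $u$, the variable $\zeta=u^T\Sigma^{-1/2}x$ satisfies $\mathbb Ee^{\zeta^2/a^2}\le2$ and $\mathbb P(|\zeta|\le t)\le(at)^\gamma$ for all $t>0$.

**Theorem 3 (General features).** *Every feature law satisfies $\mathcal R_r\ge\mathcal B_r$. Under Assumption 1, with constants depending only on $(a,\gamma)$, if $n\ge p$ and $r\le cn$, then*
$$\mathcal R_r\le\left(1+C\sqrt{\frac rn}+C\sqrt{\frac{\log(p+d)}{p+d}}\right)\mathcal B_r .$$
*If also $r\le cd$ and $r\le cn\,d^2/(p+d)^2$, then $\mathcal R_r=\mathcal B_r$ and $\widehat A_{\beta_*}$ is minimax.*

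*Proof sketch for Theorems 2 and 3.* Near a very large rank-$r$ matrix, the model becomes linear. It regresses $r$ outputs on all $p$ features and the other $d'$ outputs on $r$ features, which gives the lower bound (1). For the upper bound, the signal block of $K$ is within a relative error of order $\sqrt{r/n}$ of $I/n$. Theorem 1 absorbs this error. Large weights on the noise block only increase the value of the saving $\rho$. See Appendices A.3 and A.4. ∎

## 5 Discussion

We interpret Theorem 2 by comparing the sample size with the number of features.

**Many samples: $n\gg p$.** The formula is approximately $r(p+d-r)/n$, the number of parameters per sample. The singularities of the rank constraint add nothing to the worst-case error.

**Near interpolation: $n$ close to $p$.** Only $rp$ parameters incur the large factor $1/(n-p-1)$. The other $r(d-r)$ parameters, which describe the output subspace, remain cheap to learn.

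Hard truncation misses this distinction. At $A=0$, the whitened data $Z$ are independent of $K$ and invariant under left rotations. The test error of $\widehat P\widehat A_{\rm LS}$ is therefore
$$\frac{\mathbb E\operatorname{tr}W^{-1}}p\,\mathbb E\|Z\widehat P\|_F^2\ \ge\ \frac{rd}{n-p-1},$$
because the best rank-$r$ approximation retains at least the energy of any $r$ rows. Its ratio to $\mathcal B_r$ is at least
$$\left(\frac pd+\frac{n-p-1}{n-r-1}\right)^{-1}.$$
This diverges when $d/p\to\infty$, $p/n\to1$ and $r\le n/2$.

**Too few samples: $n\le p+1$.** The minimax error is infinite even at rank one. Further information, such as a bound on $\|A\|$, is then necessary.

## 6 Conclusion, Limitations, and Future Work

We have found the exact minimax test error of low-rank linear regression with random design, together with an estimator that attains it. The proof works because the training error controls an entire error matrix, which can then be paired with the population weights.

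The constants in our rank conditions are small and have not been optimized. For larger ranks we prove the stated bounds, but not equality. We assume Gaussian noise of known variance. The estimator need not have rank $r$, and we make no claim about the cost of evaluating (2). Equality at larger ranks, adaptation to unknown rank and noise level, and misspecified targets such as diffusion scores remain open.

# Supplementary Materials

## A Proofs

Appendix A.1 treats the Gibbs average for a fixed matrix. Appendix A.2 averages over the noise, Appendix A.3 proves the lower bound, and Appendix A.4 averages over the design. Throughout, $G=I-F$, and $\|\cdot\|$ is the operator norm.

### A.1 The Gibbs Average

Let $r<d$ and $\beta\in[1/4,1/3]$. Work in a basis where $M=\operatorname{diag}(\ell_1,\dots,\ell_d)$ with $\ell_1\ge\dots\ge\ell_d\ge0$, and write $F_j,G_j$ for the diagonal entries of $F,G$. Define
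$$T=\sum_{j>r}\ell_j,\qquad H(P)=\sum_{j\le r}\ell_j-\operatorname{tr}(PM),\qquad g=\sum_{j\le r}G_j .$$
Then $\operatorname{tr}(MG)=T+\langle H\rangle$.

**Lemma 1.** *The following inequalities hold.*

*(i) $G\succeq d'(2\beta M+dI)^{-1}$.*

*(ii) $\ell_jG_j\le\ell_{r+1}+9d$ for every $j$.*

*(iii) $2\beta\langle H\rangle\le rd'+Cg\sqrt{d\log d}$.*

**Proof of (i).** An infinitesimal rotation in the $(j,k)$ plane changes $P_{jk}$ at rate $P_{kk}-P_{jj}$. It changes $\operatorname{tr}(PM)$ at rate $2(\ell_j-\ell_k)P_{jk}$. Invariance of $dP$ gives
$$F_j-F_k=2\beta(\ell_j-\ell_k)\langle P_{jk}^2\rangle\le2\beta\ell_j\langle P_{jk}^2\rangle .$$
Sum over $k\ne j$ and use $\sum_{k\ne j}P_{jk}^2=P_{jj}(1-P_{jj})\le1-P_{jj}$. This yields $d'-dG_j\le2\beta\ell_jG_j$.

**Coordinates for (ii) and (iii).** Put $k=\min(r,d')$. Let $t_1,\dots,t_k$ be the squared sines of the nontrivial principal angles between the range of $P$ and the first $r$ coordinates. Let $a_i\in\mathbb R^r$ and $b_i\in\mathbb R^{d'}$ be the associated orthonormal frames, and set $B=\sum_i\sqrt{t_i}\,b_ia_i^T$. The diagonal blocks of $P$ are $I-B^TB$ and $BB^T$.

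Under $dP$, the two frames and the angles are independent, the frames are uniform, and $t$ has density proportional to
$$\prod_it_i^{m}(1-t_i)^{-1/2}\prod_{i<l}|t_i-t_l|,\qquad m=\frac{d-2k-1}2,\tag{3}$$
on $(0,1)^k$ (James, 1954). By the Jacobian of the singular value decomposition, $B$ has density proportional to $\det(I-BB^T)^{-1/2}$ on $\{\|B\|<1\}$.

Writing $M=\operatorname{diag}(M_1,M_2)$, we obtain
$$H=\sum_{j\le r}\sum_{i\le d'}(\ell_j-\ell_{r+i})B_{ij}^2=\sum_{i\le k}h_it_i,\qquad h_i=a_i^TM_1a_i-b_i^TM_2b_i\ge0,\tag{4}$$
and $g=\langle\sum_it_i\rangle$.

We also use a consequence of Jensen's inequality. If $\pi$ is a probability density and $\Phi$ is a smooth injection of its domain into itself, then
$$\mathbb E_\pi\log\frac{(\pi\circ\Phi)\,|\det\Phi'|}{\pi}\le0.\tag{5}$$

**Proof of (ii).** The claim is immediate for $j>r$. For $j\le r$, let $H_j$ be the contribution of the column $B_j$ to (4). Since $G_j=\langle|B_j|^2\rangle\le1$, we have $\ell_jG_j\le\langle H_j\rangle+\ell_{r+1}$.

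Condition on the other columns $B_-$ and on the direction of $B_j$. Set $u=B_j^T(I-B_-B_-^T)^{-1}B_j$. Then $\beta H_j=\lambda u$ for a fixed $\lambda\ge0$. The Gibbs density of $u$ is proportional to $u^{d'/2-1}(1-u)^{-1/2}e^{-\lambda u}$ on $(0,1)$. Applying (5) with $\Phi(u)=u/2$ gives
$$\lambda\,\mathbb Eu\le d'\log2+\mathbb E\log\frac1{1-u}.$$
The last expectation decreases in $\lambda$. At $\lambda=0$ it is $\psi(\frac{d'+1}2)-\psi(\frac12)$, where $\psi$ is the digamma function. By concavity, this is at most $2d'\log2$. Hence $\langle H_j\rangle\le3d'\log2/\beta\le9d$.

**Proof of (iii).** Given the frames, the Gibbs density of $t$ is (3) multiplied by $e^{-\beta\sum h_it_i}$. Integration by parts gives
$$\Big\langle\beta\sum_ih_if(t_i)\Big\rangle=\Big\langle\sum_i\Big[f'(t_i)+\frac{mf(t_i)}{t_i}+\frac{f(t_i)}{2(1-t_i)}\Big]+\sum_{i<l}\frac{f(t_i)-f(t_l)}{t_i-t_l}\Big\rangle\tag{6}$$
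for the two functions below, whose boundary terms vanish. Taking $f(t)=t(1-t)$ yields
$$2\beta\Big\langle\sum_ih_it_i(1-t_i)\Big\rangle=rd'-dg.\tag{7}$$

Next take $f(t)=t^2(1-t)^{3/4}$. The left side of (6) is nonnegative. The square bracket is at most $(m+2)t_i-\frac14t_i^2(1-t_i)^{-1/4}$. Each divided difference is at most $t_i+t_l$, since $f'(t)\le2t$. Therefore
$$\Big\langle\sum_it_i^2(1-t_i)^{-1/4}\Big\rangle\le4(m+k+1)g\le4dg.$$
Using $\log s\le\log d+s/d$ with $s=(1-t)^{-1/4}$, we also have
$$\log\frac1{1-t}\le t+t\log\frac1{1-t}\le t+4t\log d+\frac4d\Big[t+t^2(1-t)^{-1/4}\Big].$$
Consequently, $\langle\sum_i\log\frac1{1-t_i}\rangle\le Cg\log d$.

Finally, apply (5) to the map $t_i\mapsto t_i/(1+\eta t_i)$, where $0<\eta\le1$. The ratio in (5) equals
$$\prod_i\exp\Big(\frac{\beta\eta h_it_i^2}{1+\eta t_i}\Big)(1+\eta t_i)^{-d/2}\Big(\frac{1-t_i}{1-t_i+\eta t_i}\Big)^{1/2}.$$
Averaging its logarithm gives
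$$2\beta\Big\langle\sum_ih_it_i^2\Big\rangle\le(1+\eta)\Big(dg+\frac{Cg\log d}{\eta}\Big).$$
Add (7) and choose $\eta=\sqrt{\log d/d}$. ∎

### A.2 Proof of Theorem 1

If $r=d$, then $F=I$ and we can take $\Delta=\Lambda=0$ and $\rho=0$. Assume $r<d$ and put $\varepsilon=4\beta-1\in\{0,1/3\}$.

Split $Y$ into its first $r$ rows $Y_1=\Theta_1+Z_1$ and its noise rows $Z_2$. Let $\alpha=Y_1Y_1^T$ have decreasing eigenvalues $\alpha_j$, and let $v_j$ be the corresponding right singular vectors of $Y_1$. A bar denotes expectation given $Y_1$. In particular, $\bar M=Y_1^TY_1+p'I$.

For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Its expected squared norm is thus at most $Ci$. If $j\le i/100$, its singular values lie in $[0.6\sqrt i,1.4\sqrt i]$ with probability at least $3/4$.

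#### A.2.1 Risk Identity

Let $y_i,z_i$ denote the rows of $Y,Z$, written as columns. Differentiating (2) gives
$$\partial F/\partial y_{ik}=2\beta\big\langle(P-F)\,((P-F)y_i)_k\big\rangle .$$
These derivatives have polynomial growth, so Gaussian integration by parts applies. For a bounded symmetric matrix $J$ that does not depend on row $i$,
$$\mathbb E\,z_i^TJFy_j=\delta_{ij}\mathbb E\operatorname{tr}(JF)+2\beta\,\mathbb E\big\langle y_i^T(P-F)J(P-F)y_j\big\rangle.\tag{8}$$
Take $J=I$, note that $\langle(P-F)^2\rangle=FG$, and expand $YF-\Theta=Z-YG$. This gives
$$N=(d-2d')I+\mathbb E\,Y(4\beta G-\varepsilon G^2)Y^T.$$
Orthogonal transformations of the noise rows leave $M$ unchanged. Hence $N$ has the claimed block form, with
$$\Delta=\mathbb E\,Y_1(4\beta G-\varepsilon G^2)Y_1^T-2d'I.\tag{9}$$

Set $\nu=\mathbb E\operatorname{tr}(Z_2FGZ_2^T)\ge0$ and $w=\mathbb E\|Y_1G\|_F^2$. By (8), $\mathbb E\operatorname{tr}(Z_2FZ_2^T)=p'r+2\beta\nu$. Therefore
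$$\rho=p'r-\mathbb E\|Z_2F\|_F^2=(1-2\beta)\nu,$$
so $0\le\rho\le p'r$ and $\nu\le3\rho$. Also $\mathbb E\operatorname{tr}(Z_2GZ_2^T)=p'd'-2\beta\nu$. Taking the trace of (9) and using $\operatorname{tr}(MG)=T+\langle H\rangle$ now gives
$$\operatorname{tr}\Delta-\rho=4\beta(\mathbb ET-p'd')+\big(4\beta\,\mathbb E\langle H\rangle-2rd'\big)+\varepsilon\big[(1+2\beta)\nu-w\big].\tag{10}$$

#### A.2.2 Bounds on the Two Blocks

We first compare $\tau(Y_1)$ with $\tau$:
$$\tau/2\le\mathbb E\,\tau(Y_1)\le C\tau.\tag{11}$$
The lower bound follows from $\mathbb E\alpha=\Theta_1\Theta_1^T+dI$ and operator convexity of the inverse. The upper bound follows from
$$\Theta_1\Theta_1^T+LI\preceq(2+2\|Z_1\|^2/L)(\alpha+LI).$$

*Lower bound on $\Delta$.* On $[0,1]$, the function $4\beta s-\varepsilon s^2$ is at least the increasing function $4\beta s/(1+s)$. Lemma 1(i) therefore gives
$$4\beta G-\varepsilon G^2\succeq2d'(M+4dI)^{-1}.$$
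Average over $Z_2$, use operator convexity, and substitute in (9). We obtain $\Delta\succeq-\Lambda$ with
$$\Lambda=2d'L\,\mathbb E(\alpha+LI)^{-1}.$$
Clearly $0\preceq\Lambda\preceq2d'I$, and (11) gives $\operatorname{tr}\Lambda\le Cd\tau$.

*Upper bounds on $G$.* Since $\ell_{r+1}\le\|Z_2\|^2$, Lemma 1(ii) gives
$$\|YGY^T\|=\max_j\ell_jG_j\le\omega:=\|Z_2\|^2+9d.$$
The variable $\omega$ is independent of $Y_1$, and $\mathbb E\omega\le CL$. For $\beta=1/4$, (9) yields $\Delta\preceq C(p+d)I$.

For $j\le r$, we have $\alpha_jv_j^TGv_j\le\omega$. We also have $\alpha_jG_j\le\omega$, since $\ell_j\ge\alpha_j$. Any $s\in[0,1]$ with $\alpha_js\le\omega$ satisfies $s\le(\omega+L)/(\alpha_j+L)$. Thus (11) implies
$$\mathbb Eg\le C\tau,\qquad\mathbb E\sum_{j\le r}v_j^TGv_j\le C\tau.\tag{12}$$

*Upper bound on $\rho$.* For a noise row $z$, apply (8) with $J=\bar F\succeq0$ to get $\mathbb Ez^T\bar FFz\ge\mathbb E\operatorname{tr}\bar F^2$. Hence
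$$\mathbb E|Fz|^2\ge\mathbb E\big[2z^T\bar FFz-|\bar Fz|^2\big]\ge\mathbb E\operatorname{tr}\bar F^2\ge\mathbb E\sum_{j\le r}(1-v_j^T\bar Gv_j)^2\ge r-C\tau.$$
This proves $\rho\le Cp'\tau$.

#### A.2.3 Train Error

Condition on $Y_1$ and rotate the columns so that
$$Y=\begin{pmatrix}\alpha^{1/2}&0\\ \Gamma&\Omega\end{pmatrix}.$$
Here $\Gamma\in\mathbb R^{p'\times r}$ and $\Omega\in\mathbb R^{p'\times d'}$ are independent standard Gaussian matrices. By the Eckart–Young theorem, $T$ is at most the squared residual after projecting all columns onto the span of the first $r$. Averaging over $\Omega$ gives
$$\mathbb ET\le p'd'-d'\,\mathbb E\operatorname{tr}\big[\Gamma^T\Gamma(\alpha+\Gamma^T\Gamma)^{-1}\big].\tag{13}$$
In particular, $\mathbb ET\le p'd'$. Together with (10), Lemma 1(iii) and $g\le r$, this completes part (a).

#### A.2.4 The Margin

By Lemma 1(iii) and (12), the middle term of (10) is at most $C\tau\sqrt{d\log d}$. The condition $1\le r\le cd$ forces $d\ge1/c$. It therefore suffices to show that the other two terms sum to at most $-c'd\tau$ for an absolute $c'>0$. We may assume $r\le d'/100$.

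*Case $p'\le\eta_0d$, where $\beta=1/3$.* Lemma 1(i) and operator convexity give $\bar G\succeq d'(Y_1^TY_1+LI)^{-1}$. By Jensen's inequality,
$$w\ge\mathbb E\sum_j\alpha_j(v_j^T\bar Gv_j)^2\ge d'^2\,\mathbb E\sum_j\frac{\alpha_j}{(\alpha_j+L)^2}.$$
The restriction of $Y_1$ to a fixed $d'$-dimensional subspace of $\ker\Theta_1$ is standard Gaussian. Thus, with probability at least $1/2$, both $\alpha\succeq(d/4)I$ and $\|Z_1\|^2\le4d$ hold.

On this event, $L\le5d$ gives $\alpha_j/(\alpha_j+L)\ge1/21$. Also $\alpha+LI\preceq3(\Theta_1\Theta_1^T+LI)$, so $\tau(Y_1)\ge\tau/3$. It follows that $w\ge c_1d\tau$.

On the other hand, $(1+2\beta)\nu\le6\rho\le C_1\eta_0d\tau$. Neither $c_1$ nor $C_1$ depends on $\eta_0$. Choose $\eta_0=\min(1,c_1/(2C_1))$. The last term of (10) is then at most $-c_1d\tau/6$, and the first is nonpositive.

*Case $p'>\eta_0d$, where $\beta=1/4$.* The last term of (10) vanishes. Taking $c\le\eta_0/100$ ensures $r\le p'/100$. Hence $\Gamma^T\Gamma\succeq(p'/4)I$ with probability at least $1/2$, independently of $\alpha$.

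The trace in (13) equals $r-\operatorname{tr}[\alpha(\alpha+\Gamma^T\Gamma)^{-1}]$ and is increasing in $\Gamma^T\Gamma$. On the event above it is at least $p'\tau(Y_1)/(4L)$. By (11),
$$\mathbb ET-p'd'\le-\frac{d'p'}{16L}\,\tau\le-c'd\tau.$$
This proves part (b). ∎

### A.3 Lower Bound

We show that $\mathcal R_r\ge\mathcal B_r$ for every feature law. Fix $E$ in (1), and change coordinates so that $\Sigma=I$ and $E$ spans the first $r$ coordinates. Let $W_1$ be the leading $r\times r$ block of $W$.

Draw $D=(D_{11},D_{12},D_{21})$ with independent $\mathcal N(0,\lambda)$ entries, and set
$$A_s^T=\begin{pmatrix}sI_r+D_{11}&D_{12}\\ D_{21}&D_{21}(sI_r+D_{11})^{-1}D_{12}\end{pmatrix}.$$
This matrix has rank $r$ almost surely. Any estimator of $A_s$ gives an estimator of $D$ with no larger squared error. Subtract the known contribution of $sI_r$ from the responses.

As $s\to\infty$, the lower-right block tends to zero. Given $D$ and the design, the responses are Gaussian with fixed covariance and converging means. By dominated convergence, the joint law of $D$ and the data converges in total variation to that of the linear model with this block equal to zero.

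For every $b>0$, it follows that $\mathcal R_r$ is at least the Bayes risk of the limiting model under the bounded loss $\min(\|\widehat D-D\|_F^2,b)$. In this model the posterior is Gaussian. Its covariance is $(W+I/\lambda)^{-1}$ for each of the first $r$ outputs and $(W_1+I/\lambda)^{-1}$ for each of the others.

The Gaussian measure of a ball is largest when the ball is centered at the mean (Anderson, 1955). The posterior mean is therefore optimal for every $b$. Letting $b\to\infty$ gives
$$\mathcal R_r\ge r\,\mathbb E\operatorname{tr}(W+I/\lambda)^{-1}+d'\,\mathbb E\operatorname{tr}(W_1+I/\lambda)^{-1}.$$
Let $\lambda\to\infty$ and take the supremum over $E$. ∎

A standard $j\times j$ Wishart matrix with $i$ degrees of freedom has expected inverse $I/(i-j-1)$ if $i\ge j+2$. Otherwise the expected trace of its inverse is infinite. This gives the Gaussian value of $\mathcal B_r$ and the case $n\le p+1$ of Theorem 2.

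### A.4 Proof of Theorems 2 and 3

It remains to prove the upper bounds. We may assume $\mathcal B_r<\infty$, so that $W$ is invertible almost surely.

#### A.4.1 Test Error

The estimator (2) is equivariant under invertible linear changes of $x$. We may thus assume $\Sigma=I$ and that only the first $r$ rows of $A^T$, denoted by $A_1$, are nonzero.

Factor $W=S^TS$, with $S$ block upper triangular and leading block $W_1^{1/2}$. Put $Y=nS^{-T}V$. Then $M=Y^TY$ and $Y=SA^T+Z$, where $Z$ is standard Gaussian and independent of the design. This is the setting of Theorem 1 with $\Theta_1=W_1^{1/2}A_1$. In particular, $\Delta,\Lambda,\rho$ and $\tau$ depend on the design only through $W_1$.

Since $S\widehat A_\beta^T=YF$, the conditional test error is $\operatorname{tr}(KN)$ with $K=S^{-T}S^{-1}$. Block inversion gives
$$\operatorname{tr}K=\operatorname{tr}W^{-1},\qquad K_{11}=W_1^{-1},\qquad\operatorname{tr}K_{22}\ge\operatorname{tr}W_{2\cdot1}^{-1}=:p'\kappa,$$
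where $W_{2\cdot1}$ is the Schur complement of $W_1$. Terms involving $\kappa$ are omitted if $p'=0$. Theorem 1 yields
$$\operatorname{tr}(KN)\le r\operatorname{tr}W^{-1}+d'\operatorname{tr}W_1^{-1}+\mathcal X,\qquad\mathcal X=\operatorname{tr}(W_1^{-1}\Delta)-\kappa\rho.\tag{14}$$
The first two terms have total expectation at most $\mathcal B_r$.

Let $1+\delta=\max\{\lambda_{\max}(W_1)/n,\ n/\lambda_{\min}(W_1)\}$. Both $\Delta+\Lambda$ and $\Lambda$ are positive semidefinite, so
$$n\operatorname{tr}(W_1^{-1}\Delta)\le(1+\delta)\operatorname{tr}(\Delta+\Lambda)-\frac{\operatorname{tr}\Lambda}{1+\delta}.$$
Therefore
$$n\mathcal X\le(1+\delta)(\operatorname{tr}\Delta-\rho)+2\delta\operatorname{tr}\Lambda+\rho(1+\delta-n\kappa).\tag{15}$$

The deterministic quantity $\tau_*=\tau(\sqrt nA_1)$ satisfies $\tau_*/(1+\delta)\le\tau\le(1+\delta)\tau_*$. Under the hypotheses of Theorem 1(b), we conclude that
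$$n\,\mathbb E\mathcal X\le\tau_*\Big(-c_2d+C\,\mathbb E\big[(1+\delta)\{d\delta+p'(1+\delta-n\kappa)_+\}\big]\Big),\tag{16}$$
with $c_2>0$ absolute. The same bound holds with $\mathbb E[\kappa\mid W_1]$ in place of $\kappa$, by first conditioning (15) on $W_1$.

#### A.4.2 Moments of the Design

We use two published bounds under Assumption 1, which Gaussian features satisfy with absolute constants. For $n\ge Cr$:

- With probability at least $1-2e^{-t^2}$, we have $\|W_1/n-I\|\le C\max(u,u^2)$, where $u=(\sqrt r+t)/\sqrt n$ (Vershynin, 2018, Theorem 4.6.1).
- For $t\in(0,1)$, we have $\mathbb P(\lambda_{\min}(W_1/n)\le t)\le(Ct)^{\gamma n/6}$ (Mourtada, 2022, Theorem 4).

For $r\le cn$, these give $\mathbb E\|W_1/n-I\|^6\le C(r/n)^3$ and $\mathbb E(n/\lambda_{\min}(W_1))^6\le C$. Since
$$\delta\le\|W_1/n-I\|\max\{1,n/\lambda_{\min}(W_1)\},$$
the Cauchy–Schwarz inequality implies
$$\mathbb E\delta^j\le C(r/n)^{j/2},\qquad j=1,2,3.\tag{17}$$

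#### A.4.3 Gaussian Features

The matrix $W_{2\cdot1}$ is Wishart with $n-r$ degrees of freedom and is independent of $W_1$. Hence
$$n\,\mathbb E[\kappa\mid W_1]=\frac n{n-p-1}\ge1+\frac pn.$$
Using $p'(\delta-p/n)_+\le n\delta^2/4$ in (16), followed by (17), gives
$$n\,\mathbb E\mathcal X\le\tau_*\big(-c_2d+Cd\sqrt{r/n}+Cr\big).$$
This is negative when $r\le c\min(n,d)$. By (14), the test error of $\widehat A_{\beta_*}$ is then at most $\mathcal B_r$ for every $A$ of rank at most $r$.

For arbitrary $r$, take $\beta=1/4$. Theorem 1(a) and $\rho\ge0$ give
$$\mathbb E\mathcal X\le\frac{C(p+d)r}{n-r-1}\le C\mathcal B_r,$$
where we used $p+d\le2(p+d')$. Theorem 2 follows. ∎

#### A.4.4 General Features

Let $W_{22}$ be the lower-right block of $W$, and put $s=\operatorname{tr}(W_{22})/(np')$. Independence of the samples and bounded fourth moments give $\mathbb E(s-1)^2\le C/n$. Since $W_{2\cdot1}\preceq W_{22}$, we have $n\kappa\ge1/s\ge2-s$. Thus
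$$(1+\delta-n\kappa)_+\le\delta+|s-1|.\tag{18}$$
Substituting (17) and (18) in (16) gives
$$n\,\mathbb E\mathcal X\le\tau_*\big(-c_2d+C(p+d)\sqrt{r/n}\big).$$
This is negative when $r\le cn\,d^2/(p+d)^2$, which proves the equality in Theorem 3.

If only $r\le cn$ is assumed, take $\beta=1/4$. Insert Theorem 1(a), $\operatorname{tr}\Lambda\le2rd'$ and $\rho\le rp'$ into (15). By (17) and (18),
$$n\,\mathbb E\mathcal X\le Cr\Big(\sqrt{d\log d}+(p+d)\sqrt{r/n}\Big).$$
Finally, Jensen's inequality gives $\mathcal B_r\ge r(p+d')/n\ge r(p+d)/(2n)$. Dividing by this bound proves the remaining assertion of Theorem 3. ∎
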